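# Closed-Loop Q-Learning Generically Misses Randomized Subjective Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who treats a quantized state as a Markov state learns a model that depends on its own policy. An agentic subjective Q-learning equilibrium is a policy profile that is optimal for the models it induces, and such a profile often has to be randomized. We ask whether these equilibria describe Q-learners who act ε-greedily on their current tables, and whether Q-learning then remains equivalent to empirical model learning. Both answers are negative. We consider any number of agents, a finite hidden state, and arbitrarily small cost noise. If each quantization bin contains enough states, then for almost every environment the equilibria reached with positive probability are exactly the deterministic ones. Without any genericity or convergence assumption, the frequency with which a Q-learner changes its greedy policy vanishes with ε, in logarithmic average. In a two-state example, Q-learning converges almost surely and has the action frequencies of the unique equilibrium, yet pays nearly twice its cost for small ε. In another example, model learning, the unique equilibrium, and Q-learning have costs arbitrarily close to 0, 1/2, and 1.

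## 1 Subjective Equilibrium When Learning and Acting Are Simultaneous

In complex environments, agents commonly run Q-learning on a coarse summary of the state. Under a fixed exploration policy, the algorithm converges to the solution of an approximate model weighted by that policy's invariant measure (Singh et al., 1994; Kara & Yüksel, 2024). Fitting an empirical model and solving it gives the same limit.

Anonymous (n.d.) builds on this equivalence to define agentic subjective Q-learning equilibrium, extending a notion of Yongacoglu et al. (2024). That paper proves existence in randomized policies. Its convergence theorem concerns an algorithm that freezes policies during long exploration phases.

The usual Q-learner has no such phases: at each step it takes the action that currently looks best, apart from occasional exploration. We call this the *closed loop*. One might expect it to produce randomized equilibria by itself, with two entries of the table becoming tied and the greedy action moving between them in the right proportions. We show that this generically fails, even when the tables converge.

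The closest earlier work is of two kinds. For continuous action selection, Perkins & Pendrith (2002) established existence of fixed points, and showed that discontinuous rules may have none. Satpathy (2026) shows that the steady states of coarse Q-learning with logit choice are exactly its smooth equilibria, and that the stable ones are reached with positive probability. That analysis uses the fact that a logit policy moves slowly relative to the hidden state. Near a tie, a greedy policy can change at every step, however small the learning rate.

For greedy selection, policy chattering was described by Gordon (1996) and Bertsekas & Tsitsiklis (1996, Section 6.4). Gopalan & Thoppe (2022) study it through differential inclusions, with samples drawn from stationary distributions of ε-greedy policies. Banchio & Mantegazza (2022) study sliding motions of Q-learners in repeated games. In these two models, the data are a mixture of the stationary data of deterministic policies by construction. Along one trajectory with a hidden state, this need not hold. We prove that it holds approximately for Q-learning and can fail completely for model learning.

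**Contributions.**

- In Theorem 3.1 we show that Q-learners rarely change their greedy policies. For small ε, their long-run behavior is therefore close to a lottery over deterministic profiles, which differs from randomizing at each visit.
- In Theorems 4.1 and 4.2 we determine, for every fixed ε and generic environments with large bins, which equilibria can be reached.
- In Theorem 5.1 we prove almost sure convergence of Q-learning to a limit that is not an equilibrium.
- In Theorem 5.2 we show that closed-loop Q-learning and model learning can fall on opposite sides of the unique equilibrium, in either order.

## 2 Towards Closed-Loop Limits: Model and Supporting Results

### 2.1 Environment and Equilibrium

The hidden state takes values in a finite set $\mathbb X$ and has kernel $\mathcal T(x'|x,\mathbf u)$. Agent $i\in\{1,\dots,N\}$ has a finite action set $\mathbb U^i$ with at least two elements. It observes $Y^i_t=\rho^i(X_t)$, where $\rho^i:\mathbb X\to\mathbb Y^i$ is onto, and the cost
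$$C^i_t=c^i(X_t,\mathbf U_t)+\xi^i_t .$$
The sets $(\rho^i)^{-1}(y)$ are the *bins*. The discount factor is $\beta\in(0,1)$.

Fix $\epsilon\in(0,1)$. At each step, each agent forms an intended action. Independently with probability $\epsilon$, it *explores* and plays a uniformly drawn action instead. The resulting matrix
$$\omega^i(u|a)=(1-\epsilon)1_{\{u=a\}}+\epsilon/|\mathbb U^i|$$
is invertible. A stationary profile $\gamma$ draws intended actions independently from $\gamma^i(\cdot|Y^i_t)$. Let $\mathcal G$ be the set of deterministic stationary profiles.

**Assumption 2.1.**

(i) *Under each $g\in\mathcal G$, played without exploration, the state has a unique invariant distribution.*

(ii) *For some $L_0$ and $p_0>0$, from any state and under any control, each bin is visited within $L_0$ steps with probability at least $p_0$.*

(iii) *Each sequence $(\xi^i_t)_t$ is i.i.d. and independent of the other sources of randomness. It has mean zero, finite variance, and a bounded density.*

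Every strictly positive kernel satisfies (i) and (ii). The noise may be arbitrarily small, and can be viewed as a further hidden coordinate of the state.

By (i), each $\gamma$ played with exploration has a unique invariant state distribution $\pi^\epsilon_\gamma$. Write $\mu^\epsilon_\gamma$ for the corresponding state–action distribution. For $g\in\mathcal G$ we also use $\pi^0_g$ and $\mu^0_g$.

Given a state–action distribution $\mu$ that charges each conditioning event below, let $Q^i_\mu$ be the unique solution of
$$Q(y,u)=E_\mu\Big[c^i(X,\mathbf U)+\beta\min_vQ(\rho^i(X'),v)\ \Big|\ \rho^i(X)=y,\ U^i=u\Big],\tag{1}$$
where $X'\sim\mathcal T(\cdot|X,\mathbf U)$. The following is Definition 3.1 of Anonymous (n.d.), with exploration included so that every action is sampled.

**Definition 2.1.** *A profile $\gamma$ is an (agentic subjective Q-learning) equilibrium if each $\gamma^i(\cdot|y)$ is supported on the minimizers of $Q^i_{\mu^\epsilon_\gamma}(y,\cdot)$. It is strict if all these minimizers are unique.*

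### 2.2 Closed-Loop Q-Learning

We omit the index $i$ when discussing one agent. Let $n_t(y,u)$ be one plus the number of plays of $(y,u)$ before time $t$, and let $V_t(y)=\min_uQ_t(y,u)$. Starting from any $Q_0$, the agent updates only the visited entry:
$$Q_{t+1}(Y_t,U_t)=Q_t(Y_t,U_t)+\frac{D_t}{n_{t+1}(Y_t,U_t)},\qquad D_t=C_t+\beta V_t(Y_{t+1})-Q_t(Y_t,U_t).\tag{2}$$
These are the learning rates of Anonymous (n.d.). The intended action is $G_t(Y_t)$, where $G_t(y)$ is the first minimizer of $Q_t(y,\cdot)$ in a fixed order.

Let $\mathbf G_t\in\mathcal G$ be the profile of greedy policies. Let $S_t=1_{\{\mathbf G_{t+1}\ne\mathbf G_t\}}$ indicate a *switch*, and let $E_t$ indicate that the agent explores. We use the averages
$$\operatorname{av}_T(a)=\frac1T\sum_{t=1}^Ta_t,\qquad \operatorname{lav}_T(a)=\frac{\sum_{t=1}^Ta_t/t}{\sum_{t=1}^T1/t}.$$
All limit points of $\operatorname{lav}_T(a)$ lie between the lower and upper limits of $\operatorname{av}_T(a)$. Let $\hat\mu_T$ be the empirical distribution of $(X_t,\mathbf U_t)$. We say that play **reaches** $\gamma$ if $\hat\mu_T\to\mu^\epsilon_\gamma$.

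The letter $K$ denotes constants that depend on the environment and $\beta$, but not on $\epsilon$. "The strong law" refers to martingale differences with bounded variances. The next three lemmas hold almost surely. The first is essentially known (Kara & Yüksel, 2024).

**Lemma 2.1.** *For any nonanticipating choice of intended actions:*

(a) *$\liminf_t n_t(y,u)/t>0$ and $\limsup_t\|Q_t\|_\infty\le\|c\|_\infty/(1-\beta)$.*

(b) *If $\hat\mu_T\to\mu$, then $Q_t\to Q_\mu$. If $Q_t$ converges, its limit is $Q_\mu$ for every limit point $\mu$ of $\hat\mu_T$.*

*Proof.* The bound on counts follows from Assumption 2.1(ii), exploration, and the strong law. By (2),
$$n_t(y,u)Q_t(y,u)=Q_0(y,u)+\sum_{s<t}1_{\{Y_s=y,U_s=u\}}\big(C_s+\beta V_s(Y_{s+1})\big).\tag{3}$$
The noise averages vanish. Thus $\|Q_t\|_\infty\le O(1)+\beta\max_{s<t}\|Q_s\|_\infty$, and the tables are bounded. Taking upper limits in (3) gives (a).

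If $\hat\mu_T\to\mu$, the empirical law of $(X_t,\mathbf U_t,X_{t+1})$ converges to $\mu\otimes\mathcal T$. Comparing (3) with (1) gives
$$\limsup\|Q_t-Q_\mu\|_\infty\le\beta\limsup\|Q_t-Q_\mu\|_\infty .$$
The last claim follows by taking limits in (3) along a subsequence. □

In particular, $|D_t|\le K+|\xi_t|$ for large $t$, and so
$$\limsup\operatorname{av}_T(|D|)\le K,\qquad \limsup\operatorname{av}_T(E|D|)\le K\epsilon.\tag{4}$$
For $v\ne U_t$, define the margin
$$m_t(v)=n_{t+1}(Y_t,U_t)\big(Q_{t+1}(Y_t,U_t)-Q_t(Y_t,v)\big).$$
Call time $t$ *$\kappa$-close* if $|m_t(v)|\le\kappa$ for some $v\ne U_t$.

**Lemma 2.2.** *For every $\kappa>0$, the $\kappa$-close times have upper density at most $K\kappa$.*

*Proof.* Given the past, $\mathbf U_t$, and $X_{t+1}$, the margin is $\xi_t$ plus a constant. Use the density bound and the strong law for rational $\kappa$. □

**Lemma 2.3.** *Fix either average, and let $\bar S$ be its upper limit for $(S_t)$. Suppose that along a subsequence the averages of $1_{\{X_t=x,\mathbf G_t=g\}}$ converge to $\nu_g(x)$, and put $\lambda_g=\sum_x\nu_g(x)$. Then the state–action averages converge along it to some $\mu$ with*
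$$\Big\|\mu-\sum_g\lambda_g\mu^0_g\Big\|_1\le K(\bar S+\epsilon).$$
*If $\bar S=0$, then $\nu_g=\lambda_g\pi^\epsilon_g$ and $\mu=\sum_g\lambda_g\mu^\epsilon_g$.*

*Proof.* Let $P^\epsilon_g$ be the state transition matrix under $g$. By the strong law,
$$\mu(x,\mathbf u)=\sum_g\nu_g(x)\prod_i\omega^i\big(u^i\,\big|\,g^i(\rho^i(x))\big),$$
and the averages of $1_{\{X_{t+1}=x,\mathbf G_t=g\}}$ converge to $(\nu_gP^\epsilon_g)(x)$. Replacing $\mathbf G_t$ by $\mathbf G_{t+1}$ changes these indicators only at switches. Hence
$$\sum_g\|\nu_gP^\epsilon_g-\nu_g\|_1\le2\bar S .$$
This proves the claim for $\bar S=0$. In general, $P^\epsilon_g-P^0_g=O(\epsilon)$, and $I-P^0_g$ is injective on row vectors of sum zero. Therefore $\sum_g\|\nu_g-\lambda_g\pi^0_g\|_1\le K(\bar S+\epsilon)$. □

## 3 Q-Learners Rarely Change Their Greedy Policies

Of two entries in the same row of a table, the larger can decrease only through exploration. A switch made without exploration pushes it up. The monotonicity is akin to that of the prevailing charge in Weber's (1992) proof of the Gittins index theorem. Here it limits how often switches can occur.

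**Theorem 3.1.** *[Rare Switching] Let Assumption 2.1 hold and $\epsilon\le1/2$. Almost surely:*

(i) *$\limsup_T\operatorname{lav}_T(S)\le K/\sqrt{\log(1/\epsilon)}$.*

(ii) *If all tables converge, then $\limsup_T\operatorname{av}_T(S)\le K\sqrt\epsilon$.*

*Proof.* Fix an agent, a perceived state $y$, and actions $u\ne v$. We suppress $y$. Put
$$M_t=\max\{Q_t(u),Q_t(v)\},\qquad \underline n_t=\min\{n_t(u),n_t(v)\}.$$
Let $O_t=m_t(v)^+$ if $Y_t=y$, $U_t=u$, and $E_t=0$, and let $O_t=0$ otherwise. Then
$$\frac{O_t}{n_{t+1}(u)}\le M_{t+1}-M_t+\frac{E_t|D_t|}{\underline n_t}.\tag{5}$$
Indeed, without exploration the updated entry is a minimum of its row, so $M_t$ cannot decrease. If that entry is $Q_t(u)$, the increase is exactly $(Q_{t+1}(u)-Q_t(v))^+$. With exploration, $M_t$ changes by at most $|D_t|/\underline n_t$.

If the greedy action at $y$ switches from $u$ to $v$ at time $t$, then
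$$E_t=1,\quad\text{or $t$ is $\kappa$-close},\quad\text{or } O_t>\kappa.\tag{6}$$

*Part (i).* Let $\ell=\log(1/\epsilon)$. Let $\phi_t$ equal $0$ when $\underline n_t/t\le\epsilon^{1/2}$, equal $1$ when $\underline n_t/t\ge\epsilon^{1/4}$, and be affine in $\log(\underline n_t/t)$ in between. Since $\underline n_t$ is nondecreasing and at most $t+1$,
$$\sum_{t=1}^T|\phi_{t+1}-\phi_t|\le\frac8\ell\log(T+2).$$
Multiply (5) by $\phi_t$ and sum by parts. Using $n_{t+1}(u)\le3t$, Lemma 2.1(a), and (4), we obtain
$$\limsup\operatorname{lav}_T(\phi O)\le K(1/\ell+\sqrt\epsilon)\le K/\ell .$$
By (6) and Lemma 2.2, switches from $u$ to $v$ with $\phi_t=1$ have upper logarithmic density at most $\epsilon+K\kappa+K/(\ell\kappa)$. Take $\kappa=\ell^{-1/2}$.

It remains to count switches from $u$ to $v$ with $\phi_t<1$. Let $t^*\le T$ be the last one. Each such switch is a play of $u$ or an exploration, and the next visit to $y$ is a play of $v$ or an exploration. Their number is therefore at most
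$$\underline n_{t^*}+\sum_{t\le T}E_t+1\le\epsilon^{1/4}T+\epsilon T+o(T).$$
Summing over agents, states, and pairs proves (i).

*Part (ii).* Multiply (5) by $\underline n_t$. Since $M_t$ converges, Kronecker's lemma gives $\sum_{t\le T}\underline n_t(M_{t+1}-M_t)=o(T)$. Hence
$$\limsup_T\frac1T\sum_{t\le T}\frac{\underline n_t}{n_{t+1}(u)}O_t\le K\epsilon .$$
Call a switch from $u$ to $v$ *descending* if $n_{t+1}(v)<n_{t+1}(u)/2$. At any other switch from $u$ to $v$ with $E_t=0$, the weight on $O_t$ is at least $1/2$. By (6) with $\kappa=\sqrt\epsilon$, the nondescending switches have upper density at most $K\sqrt\epsilon$.

Split the successive switches at $y$ into groups of $|\mathbb U|$. Within each group, the greedy action returns to an earlier value. Suppose all switches in a group are descending. The count of the current greedy action then drops by a factor greater than two at each switch, while no individual count ever decreases. A return is possible only if some count doubles during the group. This happens in at most $|\mathbb U|\log_2(T+2)$ groups up to time $T$. Every other complete group contains a nondescending switch, which proves (ii). □

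Combining the theorem with Lemmas 2.1 and 2.3 gives the following.

**Corollary 3.1.** *Under the same hypotheses, almost surely:*

(i) *Every logarithmic limit point of the state–action frequencies is within $K/\sqrt{\log(1/\epsilon)}$ of $\operatorname{conv}\{\mu^0_g:g\in\mathcal G\}$.*

(ii) *If all tables converge, every limit point $\mu$ of $\hat\mu_T$ is within $K\sqrt\epsilon$ of a mixture $\sum_g\lambda_g\mu^0_g$ whose profiles are all greedy for the limit tables $Q^i_\mu$.*

**Remark 3.1.** Randomized stationary policies can be much better than deterministic ones under partial observation (Singh et al., 1994). By (i), a closed-loop Q-learner loses this advantage as $\epsilon\to0$, in logarithmic average, whether or not its table converges.

## 4 Which Subjective Q-Learning Equilibria Can Be Reached

In this section $\epsilon\in(0,1)$ is fixed and need not be small.

**Definition 4.1.** *The kernel is revealing if, for every bin $B$, the restricted vectors $\pi^\epsilon_g|_B$, $g\in\mathcal G$, are linearly independent.*

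**Theorem 4.1.** *[Reachable Equilibria] Let Assumption 2.1 hold.*

(i) *Almost surely, if play reaches a stationary profile $\gamma$, then $\gamma$ is an equilibrium, $\operatorname{av}_T(S)\to0$, and $\mu^\epsilon_\gamma\in\operatorname{conv}\{\mu^\epsilon_g:g\in\mathcal G\}$.*

(ii) *If the kernel is revealing, then for any costs, play almost surely reaches no profile outside $\mathcal G$.*

(iii) *Every strict equilibrium is reached with positive probability, from any initial state and tables.*

*Proof.* *Part (i).* The null sets below do not depend on $\gamma$. Suppose $\hat\mu_T\to\mu^\epsilon_\gamma$, and let $\mathbf A_t$ be the profile of intended actions. By the strong law and the invertibility of $\bigotimes_i\omega^i$, the empirical law of $(X_t,\mathbf A_t,\mathbf U_t,X_{t+1})$ converges to
$$\pi^\epsilon_\gamma(x)\Big(\prod_i\gamma^i(a^i|\rho^i(x))\,\omega^i(u^i|a^i)\Big)\mathcal T(x'|x,\mathbf u).\tag{7}$$
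By Lemma 2.1, the tables converge to $Q^i_{\mu^\epsilon_\gamma}$. An action charged by $\gamma^i(\cdot|y)$ is greedy infinitely often, so it minimizes the limiting row. Thus $\gamma$ is an equilibrium.

Fix an agent and $y$, and let $I^u_t=1_{\{Y_t=y,\,A_t=U_t=u\}}$. Under (7), the agent's intended action is independent of $(X,\mathbf U,X')$ given its own $(Y,U)$. Equation (1) therefore gives
$$\operatorname{av}_T(I^uD)\to0\quad\text{for every }u.\tag{8}$$
Let $J_t=Q_{t+1}(y,G_t(y))-V_{t+1}(y)\ge0$. We have the following discrete form of Tanaka's formula:
$$J_t=\sum_u\frac{I^u_tD_t}{n_{t+1}(y,u)}-\big(V_{t+1}(y)-V_t(y)\big).$$
Multiply by $t+2$ and average. The last term contributes $o(1)$ by Kronecker's lemma. The sum contributes $o(1)$ by (4) and (8), because $(t+2)/n_{t+1}(y,u)$ has a finite limit. Hence
$$\frac1T\sum_{t\le T}(t+2)J_t\to0.$$
At a switch at $y$, either the old or the new greedy action is $U_t$. If $v$ is the other one, then $(t+2)J_t\ge|m_t(v)|$. The switches that are not $\kappa$-close therefore have density zero. Letting $\kappa\downarrow0$ in Lemma 2.2 gives $\operatorname{av}_T(S)\to0$, and Lemma 2.3 completes (i).

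*Part (ii).* Take a limit point $\nu_g=\lambda_g\pi^\epsilon_g$ as in Lemma 2.3. By (7), for each $x$ with $\rho^i(x)=y$,
$$\sum_g\lambda_g\Big(1_{\{g^i(y)=u\}}-\gamma^i(u|y)\Big)\pi^\epsilon_g(x)=0 .$$
By linear independence, every coefficient vanishes. Any $g$ with $\lambda_g>0$ therefore equals $\gamma$.

*Part (iii).* We use a change of measure; a similar device appears in Satpathy (2026, Appendix A.3). Let $g$ be a strict equilibrium. Under an auxiliary law, let the agents take their intended actions from $g$ while still running (2). By Lemma 2.1, $\mathbf G_t=g$ eventually. So for some $t_0$, the event $\{\mathbf G_t=g\text{ for all }t\ge t_0\}$ has positive auxiliary probability.

On the finite-horizon versions of this event, the two laws differ only in the first $t_0$ action choices. The likelihood ratio of the actual law to the auxiliary one is thus at least $\prod_i(\epsilon/|\mathbb U^i|)^{t_0}$. The event therefore has positive actual probability, and on it play reaches $g$ by Lemma 2.3. □

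**Theorem 4.2.** *[Generic Characterization] Fix $\epsilon$, $\beta$, and noise as in Assumption 2.1(iii). Suppose each bin contains at least $2|\mathcal G|$ states. Then the revealing kernels form an open set of full Lebesgue measure among strictly positive kernels. For each such kernel and almost all costs, a stationary profile is reached with positive probability if and only if it is a deterministic equilibrium.*

*Proof.* The Markov chain tree formula gives $\pi^\epsilon_g(x)=\tau_g(x)/\sum_{x'}\tau_g(x')$ whenever the invariant distribution is unique, where each $\tau_g(x)$ is a polynomial in $\mathcal T$. For each bin $B$, it thus suffices to find one kernel, not necessarily positive, at which a maximal minor of $(\tau_g(x))_{g\in\mathcal G,x\in B}$ is nonzero.

List all pairs of an agent and a perceived state as $(i_1,y_1),\dots,(i_L,y_L)$. Form a tree whose nodes at depth $l-1$ branch on the action of agent $i_l$. Its leaves correspond to profiles $h\in\mathcal G$, and it has fewer than $2|\mathcal G|$ nodes. We can therefore place its nodes on distinct states, with depth $l-1$ in the bin of $(i_l,y_l)$ and the leaves $x_h$ in $B$.

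Let the state move down the tree, and send leaves and unused states to the root. Then
$$\pi^\epsilon_g(x_h)=\frac1{L+1}\prod_{l=1}^L\omega^{i_l}\big(h^{i_l}(y_l)\,\big|\,g^{i_l}(y_l)\big).$$
This is a multiple of a tensor product of invertible matrices, which proves the first claim.

Now fix the kernel and $g$. The map from $c^i$ to the fitted cost table in (1) is linear and onto. The fitted cost table is a Lipschitz function of the solution $Q$, and tables $Q$ with a tie form a null set. Hence, for almost all costs, every deterministic equilibrium is strict. Apply Theorem 4.1. □

## 5 Non-Equilibrium Limits and the Comparison with Empirical Model Learning

### 5.1 Almost Sure Convergence to a Non-Equilibrium

Consider one agent with a single perceived state. Let
$$\mathbb X=\mathbb U=\{-1,+1\},\qquad X_{t+1}=U_t,\qquad c(x,u)=1_{\{u=x\}},$$
with Gaussian noise of any positive variance. The agent pays for repeating its last action.

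If a stationary policy plays $+1$ with probability $p$, the fitted costs of $+1$ and $-1$ are $p$ and $1-p$. The unique equilibrium is thus uniform. Its average cost is $1/2$, which is optimal among stationary policies, and both entries of its table equal $1/(2(1-\beta))$.

**Theorem 5.1.** *[Convergence to a Non-Equilibrium] For every $\epsilon\in(0,1)$, almost surely, both actions have limiting frequency $1/2$, the average cost converges to a possibly random limit $q_\infty$, and $Q_t(\pm1)\to q_\infty/(1-\beta)$. Moreover,*
$$q_\infty\ne\tfrac12\qquad\text{and}\qquad q_\infty\ge1-K\sqrt\epsilon .$$

*Proof.* In Steps 1–4, constants may depend on $\epsilon$. Put
$$e=\epsilon/2,\quad R_t=1_{\{U_t=X_t\}},\quad q_t=(1-\beta)V_t,\quad\Delta_t=Q_t(+1)-Q_t(-1),\quad Z_t=t\Delta_t .$$
Then $D_t=R_t+\xi_t-q_t-|\Delta_t|1_{\{U_t\ne G_t\}}$.

Each action has lower frequency at least $e$. Each play is repeated with conditional probability $e$ or $1-e$, so the sample mean cost of either action has its limit points in $[e,1-e]$. By (3), so does $q_t$.

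*Step 1: $\Delta_t\to0$, and $Z_t$ is tight.* The signs $b_t=U_tG_t$ are i.i.d. with $P(b_t=-1)=e$. Cut time into blocks $[kL,(k+1)L)$ and let $z_k=|Z_{kL}|$.

If block $k$ contains no switch, then $R_t=1_{\{b_t=b_{t-1}\}}$ after its first step. Also, $kL$ times the change of $|\Delta|$ over the block is at most
$$\sum_t\big(w'1_{\{b_t=-1\}}-w1_{\{b_t=1\}}\big)(R_t+\xi_t-q)+o(1)$$
for some $w,w'\in[1/2,2/e]$ and $q\in[e,1-e]$. For fixed $w,w',q$, each term after the first has mean
$$-w(1-e)(1-e-q)-w'e(q-e)\le-\tfrac12e(1-2e).\tag{9}$$
Uniformly in $w,w',q$, the centered sum is bounded using finitely many centered sums of $1$-dependent variables. This bound has mean $O(\sqrt L)$. For large $L$, the scaled change is therefore eventually at most $\Theta_k$, where $\Theta_k$ depends only on the block's $(b_t,\xi_t)$ and has negative mean and finite variance.

If the block contains a switch, $\Delta$ crosses zero, so
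$$kL|\Delta_{(k+1)L}|\le\Lambda_k:=K\sum_{t\text{ in block }k}(1+|\xi_t|).$$
The pairs $(\Theta_k,\Lambda_k)$ are i.i.d., and for large $k$,
$$\frac k{k+1}z_{k+1}\le\max\{z_k+\Theta_k,\ \Lambda_k\}.\tag{10}$$
Divide by $k$ and iterate. Since $\Lambda_k/k\to0$, $E\Theta_k<0$, and $\sum_k(\Theta_k-E\Theta_k)/k$ converges, we get $z_k/k\to0$. Thus $\Delta_t\to0$.

Fix $0<\eta<-E\Theta_k$. The left side of (10) eventually exceeds $z_{k+1}-\eta$. Extending the i.i.d. sequence to negative indices and iterating again gives, for large $k$,
$$z_k\le\sup_{j<k}\Big\{\Lambda_j+\eta+\sum_{j<l<k}(\Theta_l+\eta)\Big\}.$$
Within block $k$ we have $|Z_t|\le2(z_k+\Lambda_k)$. So the block maxima of $|Z_t|$ are eventually dominated by an almost surely finite stationary ergodic sequence.

*Step 2: the action frequencies converge to $1/2$.* Put
$$H_t=\sum_{s<t}U_s,\qquad F_t=\sum_{s<t}H_{s+1}(V_{s+1}-V_s).$$
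Subtract the two identities (3), use $U_sR_s=(U_s+U_{s-1})/2$ and $\Delta_t\to0$, and sum by parts. This gives
$$(1-q_t)H_t=\beta F_t+o(t).\tag{11}$$
Thus $F_t=O(t)$ and
$$F_{t+1}-F_t=\Big(\frac{\beta F_t}{1-q_t}+o(t)\Big)(V_{t+1}-V_t).$$
Use the integrating factor $\psi_t=(1-q_t)^{\beta/(1-\beta)}$, which is eventually bounded away from zero. Since $|V_{t+1}-V_t|\le K(1+|\xi_t|)/t$, Taylor's formula gives
$$F_{t+1}\psi_{t+1}-F_t\psi_t=o(1)(1+|\xi_t|).$$
Hence $F_t=o(t)$, and $H_t=o(t)$ by (11).

*Step 3: the limiting chain.* Let $\bar q_t=(1-\beta)(Q_t(+1)+Q_t(-1))/2=q_t+o(1)$. By Steps 1 and 2,
$$\begin{aligned}Z_{t+1}-Z_t&=2U_t(R_t+\xi_t-q_t)+o(1)(1+|\xi_t|),\\ t(\bar q_{t+1}-\bar q_t)&=(1-\beta)(R_t+\xi_t-q_t)+o(1)(1+|\xi_t|).\end{aligned}\tag{12}$$
Define a kernel $P_q$ on $\{\pm1\}\times\mathbb R$ as follows. From $(x,z)$, choose $u=-\operatorname{sgn}z$ with probability $1-e$ and the other action otherwise, using the tie-breaking rule at $z=0$. Then move to
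$$\big(u,\ z+2u(1_{\{u=x\}}+\xi-q)\big).$$

For $q$ in a neighborhood of $[e,1-e]$, the computation (9) gives a geometric drift inequality for $P_q^L$ and the function $\exp(\alpha|z|)$, with $L$ large and $\alpha>0$ small. The transition density is bounded below on compact sets. By Meyn & Tweedie (1993, Theorem 16.0.1), $P_q$ has a unique invariant law $\zeta_q$, and $1$ is a simple isolated eigenvalue of $P^L_q$ in the corresponding weighted supremum norm.

Because the noise is Gaussian, $q\mapsto P_q$ is analytic in that operator norm. The projection onto a simple isolated eigenvalue is then analytic (Kato, 1966, Chapter VII). So the stationary probability $r(q)$ of a repetition is real analytic. Since $\zeta_q$ has positive density, $r(e)>e$. Hence $r(q)=q$ has only finitely many solutions in $[e,1-e]$.

*Step 4: convergence.* Suppose $\bar q_t$ does not converge. Choose $q^*$ strictly between its lower and upper limits with $r(q^*)\ne q^*$. Assume $r(q^*)>q^*$; the other case is symmetric. There are $q^-<q^*$ and times $t_j<t'_j$, with $t_j\to\infty$, such that
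$$\bar q_{t_j}\ge q^*,\qquad \bar q_t<q^*\ \text{ on }(t_j,t'_j],\qquad\bar q_{t'_j}<q^- .$$
Consider windows $[t_j,(1+\tau_j)t_j)$. Let $\tau_j\to0$ slowly enough that the countably many strong laws and ergodic averages used next also hold along these windows. By (12), $\bar q_t\to q^*$ uniformly on them, so they eventually end before $t'_j$.

By Step 1, the empirical laws of $(X_t,Z_t)$ on the windows are tight. Their limit points do not charge $\{z=0\}$, because $Z_{t+1}$ has a uniformly bounded conditional density. Apply the strong law to a countable dense family of compactly supported Lipschitz test functions. By (12), every limit point is invariant for $P_{q^*}$, and so equals $\zeta_{q^*}$.

The increase of $\bar q$ over window $j$ is consequently
$$(1-\beta)\tau_j\big(r(q^*)-q^*+o(1)\big)>0,$$
contradicting the choice of $t_j$. Thus $q_t\to q_\infty$. By (3), the average cost also converges to $q_\infty$.

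*Step 5: location of the limit.* If $q_\infty=1/2$, all four state–action pairs have frequency $1/4$, so play reaches the uniform profile. But the kernel is revealing, since the two vectors $\pi^\epsilon_g$ are $(1-e,e)$ and $(e,1-e)$. Theorem 4.1(ii) excludes this.

Finally, a change of action requires an exploration or a switch. Theorem 3.1(ii) gives $1-q_\infty\le K\sqrt\epsilon$ for $\epsilon\le1/2$, and the bound is trivial otherwise. □

**Remark 5.1.** Split each hidden state of this example into two copies. The absence of a deterministic equilibrium persists under small changes of the kernel and costs. By Theorems 4.1 and 4.2, there is therefore a nonempty open set of environments in which play almost surely reaches no stationary policy.

### 5.2 Failure of the Equivalence with Empirical Model Learning

A *closed-loop model learner* forms sample mean costs and empirical transition probabilities on its perceived states. At each step it acts ε-greedily for the optimal Q-function of this model. Its intended actions are arbitrary until every pair $(y,u)$ has been tried. Data from other states can now lower an unplayed entry, so (5) no longer applies.

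**Theorem 5.2.** *[Separation] For every $\beta\in(0,1)$ and $\delta>0$, there is a single-agent environment satisfying Assumption 2.1, with two actions and four perceived states, in which play proceeds in rounds of five steps. For all sufficiently small $\epsilon$:*

(i) *The equilibrium is unique, and its mean cost per round is within $\delta$ of $1/2$. No stationary policy costs less than $1/2$.*

(ii) *For model learning, all limit points of the average cost per round are almost surely within $\delta$ of $0$.*

(iii) *For Q-learning, all limit points of the logarithmic average cost per round are almost surely within $\delta$ of $1$.*

*There is a second environment whose unique equilibrium also costs within $\delta$ of $1/2$, and in which the values $0$ and $1$ in (ii) and (iii) are interchanged.*

*Proof.* The actions are $\pm1$ and the perceived states are $\mathsf d,\mathsf a_+,\mathsf a_-,\mathsf r$. Round $k$ starts at $\mathsf d$. If $s_k$ is played there, the round visits
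$$\mathsf d,\quad\mathsf a_{s_k},\quad\mathsf r,\quad\mathsf a_{-s_k},\quad\mathsf r .$$
The hidden state records the position in the round and the last two decisions at $\mathsf d$. Put
$$R_k=1_{\{s_k=s_{k-1}\}},\qquad h_k=\tfrac34s_k-\tfrac14s_{k-1}.$$
The cost is $0$ at $\mathsf d$, $\pm\theta h_k$ at $\mathsf a_\pm$, and $R_k/2$ at each visit to $\mathsf r$. Playing $-1$ anywhere other than $\mathsf d$ costs an extra $4\theta$. The noise is uniform on $[-\sigma,\sigma]$, where $0<\sigma<\theta$.

Apart from noise, a round costs between $R_k$ and $R_k+16\theta$. It therefore suffices to study the frequency of repetitions.

In every fitted model, $+1$ is strictly optimal at $\mathsf a_\pm$, and both of these states lead to $\mathsf r$. Writing $\bar C$ for the fitted costs, the gap at $\mathsf d$ is
$$\Delta:=Q(\mathsf d,+1)-Q(\mathsf d,-1)=\bar C(\mathsf d,+1)-\bar C(\mathsf d,-1)+\beta\big(\bar C(\mathsf a_+,+1)-\bar C(\mathsf a_-,+1)\big).\tag{13}$$

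*Part (i).* Under a stationary policy with mean action $\bar s$ at $\mathsf d$, we have $\Delta=\beta\theta\bar s$, and $+1$ is strictly optimal elsewhere. The unique equilibrium thus has $\bar s=0$. The frequency of repetitions is $(1+\bar s^2)/2$, which proves (i) for small $\theta$.

*Part (ii).* Let $\Delta_k$ be the gap at the start of round $k$, and let $\bar s_k$ be the mean of the earlier decisions at $\mathsf d$. The strong law gives $\Delta_k=\beta\theta\bar s_k+o(1)$. For any $a>0$ and large $k$, the conditional mean of $s_k$ is thus negative whenever $\bar s_k>a$. Applying the strong law from the last round with $\bar s\le a$ gives $\limsup\bar s_k\le a$. By symmetry, $\bar s_k\to0$.

The four sample means in (13) therefore tend to zero. Their sample sizes, divided by $k$, tend to $\frac12,\frac12,1-e,1-e$, where $e=\epsilon/2$. For each of them, $k\bar C$ changes in round $k$ by the new sample, if there is one, divided by the limiting frequency, plus $o(1)$. Put
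$$Z_k=\frac{(1-e)k\Delta_k}{2\beta\theta},\qquad W_k=Z_k-\frac{s_{k-1}}2,\qquad\eta=\frac{3\sigma}{\beta\theta}.$$
For large $k$, we always have $|Z_{k+1}-Z_k|\le1+\eta$. In a round without exploration, $|Z_{k+1}-Z_k-h_k|\le\eta$, that is,
$$\big|W_{k+1}-W_k-\tfrac12s_kR_k\big|\le\eta .$$
A greedy decision satisfies $s_kZ_k\le0$, so a greedy repetition has $s_kW_k\le-1/2$. Consequently, in all late rounds,
$$|W_{k+1}|\le|W_k|-\tfrac12R_k+\eta+3\cdot1_{\{\text{exploration in round }k\}} .$$
Averaging bounds the upper frequency of repetitions by $2\eta+30\epsilon$.

*Part (iii).* For the Q-learner, $R_k=0$ requires a switch in round $k-1$, or an exploration at $\mathsf d$ in round $k-1$ or $k$. By Theorem 3.1(i), such rounds have upper logarithmic density at most $K/\sqrt{\log(1/\epsilon)}$.

Choose $\theta$ small, then $\sigma$, and then $\epsilon$. For the second environment, charge $(1-R_k)/2$ at $\mathsf r$. The estimates on repetitions are unchanged, apart from the constant $K$. □

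## 6 Conclusion

We asked whether agentic subjective Q-learning equilibria describe agents who act on their tables while learning them. In generic environments with large bins, exactly the deterministic equilibria can be reached. Q-learning may nevertheless converge, to a limit with the equilibrium action frequencies and a very different cost. Its equivalence with model learning also fails in closed loop, where the model learner's estimates can act as a memory and outperform every stationary policy. These results show that exploration phases and smooth action selection affect which limits are possible.

Our results concern finite hidden state spaces, fixed exploration rates, and noisy costs. For kernels that are not revealing, we have only the necessary condition of Theorem 4.1(i) for reaching a randomized equilibrium. We do not claim that the rates in Theorem 3.1 are sharp.

## References

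Anonymous. Agentic subjective Q-learning equilibrium. Manuscript under review, n.d.

M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2022.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617, 2022.

G. J. Gordon. Chattering in SARSA(λ). Technical report, Carnegie Mellon University, 1996.

A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. *Transactions on Machine Learning Research*, 2024.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

T. J. Perkins and M. D. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *International Conference on Machine Learning*, 2002.

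A. Satpathy. Coarse learning in Markov decision problems. arXiv:2612.17088, 2026.

S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *International Conference on Machine Learning*, 1994.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.

B. Yongacoglu, G. Arslan, and S. Yüksel. Mean-field games with finitely many players: Independent learning and subjectivity. *Journal of Machine Learning Research*, 25(419):1–69, 2024.
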